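\documentclass[5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Znn}{\mathbb{Z}_{\ge 0}}
\newcommand{\Zpos}{\mathbb{Z}_{>0}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Branching determines the worst-case cost of population monotonicity in apportionment up to a logarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No apportionment solution for four or more states satisfies both quota and population monotonicity. Varshney's recent four-state proof links finitely many censuses by pairwise comparisons and ends in a frustrated cycle. We ask how the conflict depends on the graph of comparisons. Place censuses, all known in advance, on the $T$ vertices of a connected graph, forbid population paradoxes along its edges, and let $\ell$ be the largest number of leaves in a spanning tree. If $\ell=2$, so that the graph is a path or a cycle, then quota can always be met. In general, the smallest deviation from the standard quotas that can be guaranteed, over all censuses and all numbers of states, lies between $\sqrt{\ell}/32$ and $O(\sqrt{\ell}\log T)$. The logarithm is needed already for $\ell=3$. The upper bounds allow the house size to vary and hold for relative population monotonicity. The lower bounds use one house size and only transfers between states with unchanged populations. We also give a four-state obstruction on a tree, with varying house sizes. It extends the impossibility to rules that remember the past and must avoid a paradox only between consecutive censuses.
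\end{abstract}

\end{frontmatter}

\section{Introduction}

A legislature has a whole number of seats, and the states that share it have fractional claims. Two demands on the rounding have shaped the subject \cite{balinski2001fair,pukelsheim2017proportional}. Quota asks that every claim be rounded to a neighboring integer. Population monotonicity asks that a state which has not shrunk never lose a seat while a state which has not grown gains one. The first demand concerns one census. The second concerns a pair, so its force depends on which pairs are compared.

The classical theory compares all pairs. In that setting Balinski and Young \cite{balinski2001fair} proved the two demands incompatible under regularity assumptions. G\"olz, Peters, and Procaccia \cite{golz2022lottery} removed those assumptions for five states, and Varshney \cite{varshney2026quota} did so for four states when house sizes may differ. Varshney's argument encodes rounding choices as bits and reaches a cycle of Boolean constraints that has no solution. He interprets the outcome as a failure to glue local choices together.

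An institution makes far fewer comparisons. A history of censuses, each set against its predecessor, is a path. A census and several proposed corrections form a star, and alternative projections from a common present form a tree. This suggests a question that seems not to have been asked. Which networks of comparisons create the conflict, and how many seats does it cost on a given network?

The closest earlier work that we know treats other constraints over time. Flow and matching arguments round a sequence of claims so that cumulative totals stay within quota \cite{knuth1995twoway,doerr2006unbiased,golz2022lottery,cembrano2024combinatorial}. Cembrano, Correa, Griesbach, and Verdugo \cite{cembrano2025online} show that this can be done online exactly when there are at most three parties. Those results do not forbid population paradoxes. Divisor methods forbid them on every network, but their error grows with the number $n$ of states. For Webster's method and a state with population share $s$, the sharp bound is $\frac12+\frac{n-2}{2}s$ \cite[Theorem~3.3]{janson2014bias}.

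This note answers the question, up to a logarithmic factor, in terms of one graph parameter. For a connected graph on $T$ censuses, let $\ell$ be the largest number of leaves in a spanning tree. There are three main results.
\begin{enumerate}
\item A single cycle of comparisons is never frustrated. If $\ell=2$ and the censuses are known in advance, then quota and population monotonicity are compatible for any number of states (Theorem~\ref{thm:cycle}).
\item No cycle is needed for the four-state impossibility. Thirteen inputs on a tree, with varying house sizes, already force a paradox. Hence memory of past allocations does not rescue a rule that cannot see the future (Theorem~\ref{thm:tree} and Corollary~\ref{cor:online}).
\item The least deviation $D$ from the standard quotas that can be guaranteed for known censuses, in the worst case over the number of states, satisfies
\[
 \sqrt{\ell}/32\le D\le C\sqrt{\ell}\,\log T
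\]
for an absolute constant $C$. For three equally long branches leaving one census, $D=\Theta(\log T)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{enumerate}
The logarithmic lower bound comes from the counterexample of Newman and Nikolov \cite{newman2011counterexample} to Beck's three permutations conjecture. The lower bounds in the third item let the number of states grow with the graph, so they do not determine the cost for a fixed number of states.

\section{Model and a threshold lemma}

Write $[n]=\{1,\dots,n\}$. An \emph{input}, or census, is a pair $(p,h)\in\Zpos^n\times\Zpos$. With $P=\sum_i p_i$, state $i$ has share $s_i=p_i/P$ and standard quota $q_i=hs_i$. An \emph{allocation} is a vector $a\in\Znn^n$ with sum $h$. It satisfies \emph{quota} if $a_i\in\{\lfloor q_i\rfloor,\lceil q_i\rceil\}$ for all $i$. For a vector $x$ and an index set $S$, write $x(S)=\sum_{e\in S}x_e$.

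A \emph{comparison graph} $G$ is a connected simple graph with $T\ge3$ vertices. Let $\ell=\ell(G)$ be the largest number of leaves in a spanning tree of $G$. Any three edges at a vertex extend to a spanning tree, so $\ell=2$ exactly when $G$ is a path or a cycle.

An \emph{instance} places an input $(p^v,h^v)$ on each vertex $v$, with the same $n$ states throughout. An \emph{apportionment} chooses an allocation $a^v$ at each vertex and may depend on the entire instance. Its \emph{error} is $\max_{v,i}|a_i^v-q_i^v|$.

Suppose that along an edge from $u$ to $v$, state $i$ loses and state $j$ gains, that is, $a_i^v<a_i^u$ and $a_j^v>a_j^u$. As in \cite{golz2022lottery,varshney2026quota}, this event is
\begin{itemize}
\item an \emph{unchanged-state transfer} if $p_i^v=p_i^u$ and $p_j^v=p_j^u$;
\item a \emph{population paradox} if $p_i^v\ge p_i^u$ and $p_j^v\le p_j^u$;
\item a \emph{relative paradox} if $p_i^v/p_i^u\ge p_j^v/p_j^u$.
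\end{itemize}
Each condition implies the next. Reversing the edge only exchanges the roles of $i$ and $j$. An apportionment is \emph{transfer-free}, \emph{monotone}, or \emph{relatively monotone} if no edge shows the first, second, or third kind of event, respectively.

\begin{definition}[Price of a comparison graph]
The price $D(G)$ is the supremum, over all $n$ and all instances on $G$, of the least error of a monotone apportionment.
\end{definition}

Our constructions are relatively monotone, and our obstructions apply to all transfer-free apportionments. The results therefore hold for each of the three axioms.

\begin{lemma}[Threshold]\label{lem:threshold}
Let $uv$ be an edge and let $t_u,t_v\ge0$. Suppose that, from $u$ to $v$, every state $i$ that loses has $t_vs_i^v<t_us_i^u$, and every state $j$ that gains has $t_vs_j^v\ge t_us_j^u$. Then the edge shows no relative paradox.
\end{lemma}

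\begin{proof}
If $i$ loses and $j$ gains, then $t_vs_i^v/s_i^u<t_u\le t_vs_j^v/s_j^u$. Thus $t_v>0$ and $p_i^v/p_i^u<p_j^v/p_j^u$.
\end{proof}

Two simple operations will be useful. The first is \emph{copying}: adjacent vertices with the same input receive the same allocation in a transfer-free apportionment. The second is \emph{padding}: add a state whose constant population $Q$ is a multiple of every $P^v$, and raise $h^v$ by $h^vQ/P^v$. The old quotas are unchanged and the new ones are integers. An obstruction to quota for four states thus gives one for every $n\ge4$.

\section{Paths and cycles}

\begin{theorem}\label{thm:cycle}
If $G$ is a path or a cycle, then every instance on $G$ has a relatively monotone apportionment that satisfies quota.
\end{theorem}

The path case is a flow rounding of the kind used in \cite{knuth1995twoway,cembrano2024combinatorial}. On a cycle, flow conservation determines the house sizes only up to a common shift, and a further argument is needed.

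\begin{proof}
\emph{The network.}
First let $G$ be a cycle with vertices $v\in\Z/T\Z$. Call state $i$ \emph{rising} at step $v$ if $q_i^{v+1}\ge q_i^v$, and \emph{falling} otherwise.

Layer $v$ of the network consists of nodes $(i,v)$ for $i\in[n]$ and a hub $z_v$ with supply $h^{v+1}-h^v$. A \emph{holding arc} from $(i,v-1)$ to $(i,v)$ carries a flow $x_i^v\in[\lfloor q_i^v\rfloor,\lceil q_i^v\rceil]$. An \emph{exchange arc}, with flow in $[0,\infty)$, runs from $z_v$ to $(i,v)$ if $i$ is rising and in the opposite direction if $i$ is falling.

A feasible flow is determined by the array $x$. It satisfies $x_i^{v+1}\ge x_i^v$ for rising states and $x_i^{v+1}\le x_i^v$ for falling states. Conservation at the hubs says that
\[
 \delta(x)=\sum_i x_i^v-h^v
\]
does not depend on $v$. By Lemma~\ref{lem:threshold} with $t_v=h^v$, it suffices to find an integer flow with $\delta=0$.

The quotas form a feasible flow with $\delta(q)=0$. The flow polytope is bounded and has integer vertices, so some integer flow has $\delta\le0$. Among these choose $a$ with $\delta(a)$ largest, and suppose that $\delta(a)<0$.

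\smallskip\noindent\emph{Reducing the winding number.}
Along a walk in the residual network of $a$, count $+1$ for a holding arc used forward, $-1$ for one used backward, and $0$ for an exchange arc. The total around a cycle is $wT$ for an integer $w$, its winding number. Pushing one unit around a simple residual cycle gives a feasible integer flow and increases $\delta$ by $w$.

The circulation $q-a$ is a positive combination of simple residual cycles. Since $\delta(q)>\delta(a)$, one of them has $w>0$. Take a simple residual cycle whose winding number $w$ is positive and as small as possible.

Suppose that $w\ge2$. A simple cycle that avoids the hubs stays with one state and winds at most once, so our cycle contains a hub $z_v$. Start counting there. The count passes from $0$ to $wT$ in steps of size at most one, so it equals $T$ at some intermediate node. That node lies in layer $v$ and is not $z_v$. It is therefore some $(i,v)$. The two nodes divide the cycle into a path from $z_v$ to $(i,v)$ of count $T$ and a return path of count $(w-1)T$.

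The exchange arc joining these nodes has no upper bound, so it is residual in its own direction. If it points to $z_v$, it closes the first path into a simple cycle of winding number $1$. Otherwise it closes the second into one of winding number $w-1$. Both outcomes contradict minimality. Hence $w=1$, and pushing one unit contradicts the choice of $a$. Therefore $\delta(a)=0$.

\smallskip\noindent\emph{Paths.}
Close a path into a cycle by adding a fictitious vertex with $h=0$ and $q=0$, and form the same network. Every feasible flow now has $\delta=0$, so every integer flow gives the required apportionment.
\end{proof}

Taking $G$ to be a triangle shows that no three inputs can prove an incompatibility, however many states they have. Lotteries behave differently. Call a lottery over apportionments \emph{unbiased} if $\mathbb{E}a_i^v=q_i^v$ for all $i$ and $v$.

\begin{corollary}\label{cor:lottery}
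Fix $n\ge4$. Every $n$-state instance on $G$ admits an unbiased lottery over monotone apportionments satisfying quota if and only if $G$ is a path.
\end{corollary}

\begin{proof}
On a path, write the flow $q$ as a convex combination of integer flows. For the converse, padding lets us take $n=4$.

Suppose that a vertex has three neighbors. Give it the input $((1,1,1,2),2)$. Give the neighbors house size $3$ and populations $(1,1,2,2)$, $(1,2,1,2)$, and $(2,1,1,2)$. Other vertices receive arbitrary inputs. If two of the first three states are seated at the center, consider the neighbor where both keep population one. There they share one seat and state 4 gains a seat, which is an unchanged-state transfer. So the first three states always hold at most one seat at the center, although their quotas sum to $6/5$.

It remains to treat cycles, and by copying it suffices to treat a triangle. Use the inputs
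\begin{align*}
 A&=((5,2,3,60),14),& q&=(1,\tfrac25,\tfrac35,12),\\
 B&=((1,4,3,60),17),& q&=(\tfrac14,1,\tfrac34,15),\\
 C&=((1,2,3,60),22),& q&=(\tfrac13,\tfrac23,1,20).
\end{align*}
State 4 gains along $A\to B$, $A\to C$, and $B\to C$, so no unchanged state loses along these edges. Suppose that state 1 is seated at $B$. Then state 3 has no seat at $B$, hence none at $A$, and so state 2 is seated at $A$. Both states 1 and 2 must then be seated at $C$, which quota forbids. Thus state 1 is never seated at $B$, although its quota is $1/4$.
\end{proof}

\section{A four-state gadget on a tree}

The five-state proof in \cite{golz2022lottery} forces a large unchanged state to gain or lose, and thereby restricts the small unchanged states. Applying that device twice in succession brings the number of states down to four.

\begin{theorem}\label{thm:tree}
For every $n\ge4$, there is an $n$-state instance, with varying house sizes, on a tree with thirteen vertices and depth two such that no transfer-free apportionment satisfies quota.
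\end{theorem}

\begin{table}[t]
\centering
\caption{The root and the first of three branches.}
\label{tab:tree}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llcl@{}}
\toprule
Input & populations & $h$ & standard quotas\\
\midrule
$X$ & $(2,2,2,90)$ & $16$ & $(\frac13,\frac13,\frac13,15)$\\
$Y$ & $(2,3,3,90)$ & $18$ & $(\frac{18}{49},\frac{27}{49},\frac{27}{49},16+\frac{26}{49})$\\
\midrule
$Z_2$ & $(2,3,5,90)$ & $20$ & $(\frac25,\frac35,1,18)$\\
$Z_3$ & $(2,5,3,90)$ & $20$ & $(\frac25,1,\frac35,18)$\\
$Z_4$ & $(6,3,3,90)$ & $17$ & $(1,\frac12,\frac12,15)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
By padding, take $n=4$. In Table~\ref{tab:tree}, the root $X$ has a child $Y$, whose children are $Z_2,Z_3,Z_4$. Attach two more branches to $X$, obtained from this one by exchanging state 1 with state 2 and with state 3.

Quota gives a seat at $X$ to one of the first three states. The tree contains a branch for each, so we may suppose that it is state 1. From $X$ to $Y$ state 4 gains, and hence state 1 keeps its seat. Three allocations remain at $Y$.

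If the allocation is $(1,1,0,16)$, then at $Z_2$ state 4 gains and state 1 or 2 loses. If it is $(1,0,1,16)$, then at $Z_3$ state 4 gains and state 1 or 3 loses. If it is $(1,0,0,17)$, then at $Z_4$ state 4 loses and state 2 or 3 gains. In each case all the states named have unchanged populations.
\end{proof}

An \emph{online rule} receives inputs one at a time. Its allocation may depend on all earlier inputs and allocations, but not on later ones.

\begin{corollary}\label{cor:online}
Let $n\ge4$ and allow the house size to vary. Every deterministic online rule satisfying quota has a population paradox between consecutive inputs on some sequence of length three. For a randomized online rule that always satisfies quota, some fixed sequence of length three produces such a paradox with probability at least $1/9$.
\end{corollary}

\begin{proof}
Running a deterministic rule down the tree defines an apportionment. By Theorem~\ref{thm:tree}, it fails on one of the nine paths from the root to a leaf. For a randomized rule, average over its random choices.
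\end{proof}

\section{The price of branching}

\subsection{An upper bound for every graph}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that every instance on every comparison graph $G$ has a relatively monotone apportionment with
\[
 |a_i^v-q_i^v|<1+Cs_i^v\sqrt{\ell(G)}\,\ln T
 \qquad\text{for all }i,v.
\]
In particular, $D(G)=O(\sqrt{\ell(G)}\log T)$.
\end{theorem}

We need signs that balance prefixes of several orders and some arbitrary sets at the same time. For prefixes alone, the order of magnitude in the next lemma is due to Spencer, Srinivasan, and Tetali \cite{spencer2001permutation}. The proof combines the blocks of Bohus \cite{bohus1990discrepancy} with the idea of Bansal and Garg \cite{bansal2017beyond} of charging a set only for its unprotected elements. Potentials of a similar kind appear in \cite{bansal2022unified}.

\begin{lemma}\label{lem:balance}
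Let $E$ be a nonempty finite set, and fix $m\ge1$ linear orders, each on a subset of $E$. Consider a list of $M\ge1$ subsets of $E$, some of which are marked, and suppose that each marked set is a prefix of one of the orders. Put $R=\lfloor\log_2M\rfloor+1$ and $\mu=\ln(2M+1)$. Let $V_S=4mR$ if $S$ is marked, and $V_S=|S|$ otherwise. Then some $\chi\in\{-1,1\}^E$ satisfies
\[
 |\chi(S)|\le5\sqrt{V_S\mu}+10\mu
\]
for every listed set $S$.
\end{lemma}

\begin{proof}
\emph{Phases.}
Call a coordinate of $x\in[-1,1]^E$ \emph{floating} if it lies in $(-1,1)$. Let $x^1$ be a vertex of the polytope cut from this cube by the $M$ equations $x(S)=0$. It has at most $M$ floating coordinates.

In phase $r=1,\dots,R$, let $F_r$ be the floating set of $x^r$. In each order, divide the elements of $F_r$ into consecutive blocks of size $4m$, leaving fewer than $4m$ over at the end. There are at most $|F_r|/4$ blocks in all. Let $\mathcal{Q}_r$ consist of the points of the cube that agree with $x^r$ outside $F_r$ and have the same sum as $x^r$ on every block.

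For a marked set $S$, obtain $S_r$ from $S\cap F_r$ by deleting the blocks of its order that lie inside $S$. Then $|S_r|<4m$, and we put $U_{S,r}=4mr$. For an unmarked set put $S_r=S$ and $U_{S,r}=|S|$. In both cases $x(S)-x(S_r)$ is constant on $\mathcal{Q}_r$.

\smallskip\noindent\emph{The potential.}
Let $\lambda_S=\min\{1/10,\sqrt{\mu/(5V_S)}\}$, read as $1/10$ when $V_S=0$. Define
\begin{align*}
 \psi_{S,r}(x)&=\sum_{e\in S_r}(1-x_e^2)-U_{S,r},\\
 \Phi_r(x)&=\frac1{|E|}\sum_{e\in E}(1-x_e^2)\\
 &\quad+\sum_S\sum_{\sigma=\pm1}
 \exp\bigl(\sigma\lambda_Sx(S)+5\lambda_S^2\psi_{S,r}(x)\bigr),
\end{align*}
and let $x^{r+1}$ minimize $\Phi_r$ on $\mathcal{Q}_r$. On the cube we have $\psi_{S,1}\le0$ and $\psi_{S,r+1}\le\psi_{S,r}$. Therefore
\begin{equation}
 \Phi_R(x^{R+1})\le\Phi_1(x^1)\le2M+1.
 \label{eq:potential}
\end{equation}

\smallskip\noindent\emph{Each phase halves the floating set.}
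In $\Phi_r$, replace $x(S)$ by $x(S_r)$ plus the appropriate constant. This leaves the function unchanged on $\mathcal{Q}_r$. An exponential term with value $w$ then has Hessian
\[
 w\bigl(\gamma\gamma^{\mathsf T}-10\lambda_S^2I_{S_r}\bigr).
\]
Here $I_{S_r}$ is the coordinate projection onto $S_r$, the vector $\gamma$ is supported on $S_r$, and $|\gamma_e|=|\sigma\lambda_S-10\lambda_S^2x_e|\le2\lambda_S$ there.

Let $F$ be the floating set of $x^{r+1}$. The Hessian of $\Phi_r$ at $x^{r+1}$, restricted to $\mathbb{R}^F$, thus has the form $\Gamma-10Z$, where $\Gamma$ is positive semidefinite, $Z$ is diagonal with positive entries, and $\Gamma_{ee}\le4Z_{ee}$. The matrix $Z^{-1/2}\Gamma Z^{-1/2}$ has trace at most $4|F|$, so at most $2|F|/5$ of its eigenvalues are $10$ or more. Hence the Hessian is negative definite on a subspace of dimension at least $3|F|/5$.

By minimality, it is positive semidefinite on the subspace of $\mathbb{R}^F$ that preserves all block sums. That subspace has codimension at most $|F_r|/4$. Consequently $3|F|/5\le|F_r|/4$, and $|F|\le|F_r|/2$.

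Since $M<2^R$, the vector $\chi=x^{R+1}$ has no floating coordinate, and $\psi_{S,R}(\chi)=-V_S$. By \eqref{eq:potential},
\[
 |\chi(S)|\le5\lambda_SV_S+\mu/\lambda_S\le2\sqrt{5V_S\mu}+10\mu.\qedhere
\]
\end{proof}

The leaf number enters through the next lemma. Its first step is a simple form of the known fact that graphs with small leaf number consist of few vertices joined by long paths; compare Kleitman and West \cite{kleitman1991spanning}. Write $L=\ln T$, so that $L\ge1$.

\begin{lemma}\label{lem:connected}
There is an absolute constant $K\ge1$ with the following property. Let $(C_e)_{e\in E}$ be a finite family of connected vertex sets of $G$, and put $A_v=\{e:v\in C_e\}$. Given any $2T$ subsets $B$ of $E$, there is $\chi\in\{-1,1\}^E$ with
\[
 |\chi(A_v)|\le K\sqrt{\ell}\,L,
 \qquad
 |\chi(B)|\le K\bigl(\sqrt{|B|L}+L\bigr)
\]
for every vertex $v$ and every given $B$.
\end{lemma}

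\begin{proof}
Take a spanning tree with $\ell$ leaves. Call a vertex \emph{key} if its degree in the tree is not two. There are fewer than $2\ell$ key vertices, and deleting them from the tree leaves fewer than $2\ell$ paths. Call a vertex \emph{far} if its tree distance from every key vertex is at least three.

A far vertex $u$ has degree two in $G$. Otherwise there is an edge $uv$ outside the tree. Let $u,u_1,u_2$ begin the tree path from $u$ to $v$, and replace the edge $u_1u_2$ by $uv$. Then $u_1$ becomes a leaf. If $v=u_2$, no leaf is lost. If $v\ne u_2$, then $u_2$ also becomes a leaf, and only $v$ can cease to be one. Either way the new spanning tree has more than $\ell$ leaves, which is impossible.

Each of the paths left by deleting the key vertices consists of at most four vertices that are not far and at most one subpath of far vertices. Thus the vertices of $G$ can be divided into at most $12\ell$ \emph{parts}, each a single vertex or a path of vertices of degree two in $G$.

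A connected set meets a part in at most two maximal intervals, because an interval containing neither end of the part must be the whole set. For each part, form four orders on the relevant indices $e$: by the start of the first interval, by its end, by the start of the second interval, and by its end. The intervals containing $v$ are those that start no later than $v$, less those that end before $v$. Hence $\chi(A_v)$ is a signed sum of four prefix sums.

Apply Lemma~\ref{lem:balance} to these $4T$ prefixes, marked, and to the $2T$ given sets, unmarked. Here $m\le48\ell$ and $M=6T$, so $R$ and $\mu$ are $O(L)$. The stated bounds follow.
\end{proof}

We now round one binary digit at a time, following Beck and Spencer \cite{beck1984well}. Rounding only the quotas would leave the house sizes slightly wrong, and correcting them could create a paradox. We therefore round a whole interval of trial house sizes at every vertex and choose among them at the end.

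\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Schedules.}
Put $\Lambda=100K^2\sqrt{\ell}\,L$ and
\[
 t_v^-=\max\{0,h^v-\Lambda\},\qquad t_v^+=h^v+\Lambda.
\]
A \emph{schedule of level $j$} is a family of functions $g^v:[t_v^-,t_v^+]\to\Znn^n$ with three properties.
\begin{enumerate}
\item[(a)] If $u$ and $v$ are equal or adjacent and $ts_i^u\le t's_i^v$, then $g_i^u(t)\le g_i^v(t')$.
\item[(b)] As $t$ increases, successive distinct values of $g^v(t)$ differ by one unit in one coordinate.
\item[(c)] $|g_i^v(t)-2^jts_i^v|<1$ for all $i,v,t$.
\end{enumerate}
Its \emph{defect} is
\[
 \max_v\ \max_{t\in\{t_v^-,t_v^+\}}
 \Bigl|2^{-j}\sum_i g_i^v(t)-t\Bigr|.
\]
We will construct a schedule of level $0$ with defect at most $\Lambda$.

Choose $J$ with $2^J\ge n$, and start from
\[
 g_i^v(t)=\lfloor2^Jts_i^v+\theta_i\rfloor,\qquad \theta\in(0,1)^n.
\]
Properties (a) and (c) hold, and the defect is at most $n2^{-J}\le1$. Outside finitely many hyperplanes of vectors $\theta$, no two states jump at the same $t$ at any vertex. Such a choice gives (b).

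\smallskip\noindent\emph{Halving.}
Suppose that $g$ has level $j\ge1$ and defect at most $\Lambda$. A \emph{piece} is a triple $(i,c,C)$, where $c$ is odd and $C$ is a component of the subgraph induced by the vertices $v$ at which $g_i^v$ takes the value $c$. Given a sign $\chi$ on each piece, define $\tilde g$ as follows. If $c=g_i^v(t)$ is even, let $\tilde g_i^v(t)=c/2$. If it is odd, let
\[
 \tilde g_i^v(t)=\frac{c+\chi_{(i,c,C)}}2,
\]
where $C$ is the component containing $v$.

For any signs, $\tilde g$ is a schedule of level $j-1$. For (a), two unequal integers $c<c'$ satisfy $\lceil c/2\rceil\le\lfloor c'/2\rfloor$. Two equal odd values at equal or adjacent vertices belong to the same piece and are rounded alike. For (b), a jump of one becomes a jump of zero or one. For (c), the new error is less than $\frac12+\frac12$.

\smallskip\noindent\emph{Choosing the signs.}
Let $A_v$ be the set of pieces $(i,c,C)$ with $v\in C$. Let $B_v^\pm\subseteq A_v$ consist of those with $c\ne g_i^v(t_v^\pm)$. Then
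\begin{equation}
 2\sum_i\tilde g_i^v(t_v^\pm)-\sum_i g_i^v(t_v^\pm)
 =\chi(A_v)-\chi(B_v^\pm).
 \label{eq:halving}
\end{equation}
State $i$ contributes at most $g_i^v(t_v^+)-g_i^v(t_v^-)$ pieces to $B_v^\pm$. The interval $[t_v^-,t_v^+]$ has length at most $2\Lambda$ and the defect is at most $\Lambda$, so
\[
 |B_v^\pm|\le\sum_i\bigl(g_i^v(t_v^+)-g_i^v(t_v^-)\bigr)\le2^{j+2}\Lambda.
\]
Choose $\chi$ by Lemma~\ref{lem:connected}. By \eqref{eq:halving}, the defect grows by at most
\[
 2^{-j}\cdot2K\sqrt{\ell}\,L+2^{-j/2}\cdot2K\sqrt{\Lambda L}.
\]
Summing over $j\ge1$ shows that the defect at every stage is at most
\[
 1+2K\sqrt{\ell}\,L+5K\sqrt{\Lambda L}
 \le\frac{3\Lambda}{100}+\frac{\Lambda}{2}<\Lambda.
\]
The halving can therefore be continued down to level $0$.

\smallskip\noindent\emph{Meeting the house sizes.}
At level $0$ we have $\sum_i g_i^v(t_v^+)\ge h^v$ by the defect bound. We also have $\sum_i g_i^v(t_v^-)\le h^v$. This follows from the defect bound if $t_v^-=h^v-\Lambda$, and from (c) if $t_v^-=0$. By (b), some $t_v\in[t_v^-,t_v^+]$ gives a total of exactly $h^v$. Put $a^v=g^v(t_v)$.

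By (a), a state that loses from $u$ to $v$ has $t_vs_i^v<t_us_i^u$, and a state that gains satisfies the reverse inequality. Lemma~\ref{lem:threshold} gives relative monotonicity. Finally, (c) and $|t_v-h^v|\le\Lambda$ give $|a_i^v-q_i^v|<1+\Lambda s_i^v$.
\end{proof}

\subsection{Two lower bounds}

A \emph{tripod} with legs of length $k$ consists of three paths of $k$ edges that share one endpoint and are otherwise disjoint. It has $T=3k+1$ and $\ell=3$.

\begin{theorem}\label{thm:lower}
Every comparison graph satisfies $D(G)\ge\sqrt{\ell(G)}/32$. If $G$ contains a tripod with legs of length $3^d$, then also $D(G)\ge(d-1)/20$. Each bound is witnessed by an instance with a single house size and holds for all transfer-free apportionments of that instance.
\end{theorem}

The second bound uses the following inequality of Newman and Nikolov \cite[Lemma~2 and Corollary~2]{newman2011counterexample}. It is stated there for signs. We need arbitrary odd integers, so we repeat the induction in that form.

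\begin{lemma}\label{lem:three}
For $j\in\Z/3\Z$, order $(\Z/3\Z)^d$ lexicographically, listing the digits as $j,j+1,j+2$. Let $\chi$ assign odd integers with total $\Delta$ to the elements. Let $m_j$ be the largest prefix sum in order $j$, the empty prefix included. Then
\[
 m_0+m_1+m_2\ge d+2+\min\{\Delta,2\Delta\}.
\]
\end{lemma}

\begin{proof}
For $d=0$ the left side is $3\max\{\Delta,0\}$, and the claim holds because $\Delta$ is odd. For $d\ge1$, let $b_c$ be the sum over the block with first digit $c$. Each $b_c$ is odd. Block $c$ comes first in one order, follows block $c-1$ in another, and follows both other blocks in the third. Using prefixes that end within block $c$, induction gives
\[
 m_0+m_1+m_2\ge2b_{c-1}+b_{c+1}+\min\{b_c,2b_c\}+d+1.
\]
Two of the block sums have the same sign. If they are positive, choose $c$ with $b_{c-1},b_c>0$. The right side is then $\Delta+b_{c-1}+d+1\ge\Delta+d+2$. If they are negative, choose $c$ with $b_c,b_{c+1}<0$. The right side is then $2\Delta-b_{c+1}+d+1\ge2\Delta+d+2$.
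\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{An input for every set.}
Take $k$ small states, two further states, and a large integer $Q$. For $S\subseteq[k]$, let $X_S$ have house size $h=Q+k^2+k$ and populations
\[
 p_i=\begin{cases}
 Q,& i\in S,\\
 2,& i\in[k]\setminus S,\\
 2Q^2,& i=k+1,\\
 Qk(2|S|+1),& i=k+2.
 \end{cases}
\]
The total population is $2Qh-(k-|S|)(Q(2k+1)-2)$. At $X_{[k]}$ every small state has quota exactly $1/2$. As $Q\to\infty$, the quotas of the small states at $X_S$ sum to $|S|/2+o(1)$, and
\[
 q_{k+1}=Q+(k-|S|)(k+\tfrac12)+o(1).
\]
Fix $Q$ so large that both $o(1)$ terms are less than $1/4$ in absolute value for every $S$.

Consider a path carrying $X_{S_0},\dots,X_{S_r}$, where $[k]=S_0\supsetneq\dots\supsetneq S_r$. Take a transfer-free apportionment with error $\eta\le k/2$. Let $a$ be its allocation at the start of the path, and put $\chi_i=2a_i-1$ for $i\in[k]$. These are odd integers. We claim that
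\begin{equation}
 |\chi([k])|\le4\eta,\qquad \chi(S_r)\le4\eta+1.
 \label{eq:test}
\end{equation}

At every vertex the signed errors $a_i-q_i$ sum to zero. Those of the small states therefore sum to at most $2\eta$ in absolute value. This gives the first inequality. At each step of the path the quota of state $k+1$ rises by more than $k\ge2\eta$, so that state gains. Its population is unchanged, as is that of every member of $S_r$. Hence no member of $S_r$ ever loses. At the last vertex this gives $a(S_r)\le|S_r|/2+1/4+2\eta$, and the second inequality follows.

\smallskip\noindent\emph{Tripods.}
Let $k=3^d$ and identify $[k]$ with $(\Z/3\Z)^d$. Along leg $j$, place the inputs $X_S$ for the proper prefixes $S$ of order $j$, in decreasing size. Place $X_{[k]}$ at the center and at all remaining vertices. If $\eta>k/2$, the desired bound holds. Otherwise \eqref{eq:test} and Lemma~\ref{lem:three} give
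\[
 3(4\eta+1)\ge d+2-8\eta,
\]
so $\eta\ge(d-1)/20$.

\smallskip\noindent\emph{Many leaves.}
Two equal states and one seat force error $1/2$, which suffices for $\ell\le256$. For larger $\ell$ we use the standard Hadamard argument from discrepancy theory \cite{spencer1985six}. Choose a power of two $k$ with $\ell/4<k\le\ell/2$, and a $k\times k$ Hadamard matrix $H$ whose first row is all ones. Each other row divides $[k]$ into its positive and negative positions.

Place the inputs of these $2(k-1)$ sets on distinct leaves of a spanning tree with $\ell$ leaves, and place $X_{[k]}$ everywhere else. By copying, all internal vertices of the tree receive the same allocation. If $\eta>k/2$, the desired bound holds. Otherwise \eqref{eq:test} applies to every chosen set, with the same $\chi$.

Since $\|H\chi\|_2^2=k\|\chi\|_2^2\ge k^2$, some entry of $H\chi$ has absolute value at least $\sqrt k$. The first entry has absolute value at most $4\eta$. Any other has absolute value $2\chi(S)-\chi([k])$ for one of the two sets $S$ of its row, and this is at most $12\eta+2$. Therefore
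\[
 \eta\ge\frac{\sqrt k-2}{12}\ge\frac{\sqrt{\ell}-4}{24}\ge\frac{\sqrt{\ell}}{32}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:subdivision}
A tripod on $T$ vertices has price $\Theta(\log T)$. More generally, fix a comparison graph $G_0$ that is neither a path nor a cycle. As $T\to\infty$, the largest price of a subdivision of $G_0$ with $T$ vertices is $\Theta(\log T)$.
\end{corollary}

\begin{proof}
A spanning tree omits at most one edge from each subdivided edge of $G_0$, so it has at most $|V(G_0)|+2|E(G_0)|$ leaves. Theorem~\ref{thm:upper} gives the upper bounds. Subdividing three edges at one vertex as evenly as possible gives a graph containing a tripod with legs of length $3^d=\Omega(T)$. Theorem~\ref{thm:lower} gives the lower bounds.
\end{proof}

\section{Interpretation as a local divisor method}

A divisor method scales all populations by a common factor and rounds each result at fixed thresholds. The thresholds may differ between states without harming population monotonicity, as in the randomized method of \cite{golz2022lottery}. In that method they are still the same for every census.

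A schedule of level $0$ lets the thresholds depend on the census as well. The trial house size $t_v$ plays the role of the common factor. Property (a) asks for consistency only between neighboring censuses, and only over the short ranges of scaled populations that they might use. Elsewhere a threshold is free to move. This freedom is spent on making the rounding errors of different states cancel, so that the common factor needs little adjustment.

The gain can be read from the two error bounds. A state with share $s$ may miss its standard quota by $\frac12+\frac{n-2}{2}s$ under Webster's method \cite{janson2014bias}. Under Theorem~\ref{thm:upper} it misses by less than $1+Cs\sqrt{\ell}\ln T$. The number of states has been replaced by a measure of the comparisons. Even when all pairs among $T$ known censuses are compared, the price lies between $\sqrt{T-1}/32$ and $O(\sqrt T\log T)$.

\section{Conclusion and applications}

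The conflict between quota and population monotonicity requires branching. It is absent from every path and cycle of known censuses, and it is present for four states on a small tree. With the number of states unrestricted, its cost is the square root of the leaf number up to a factor $O(\log T)$, and three long branches show that this factor cannot be removed.

For a planner, the results separate three situations. With two possible futures, the present census and the two projections form a path, so one allocation today can be continued along either future within quota and without a paradox between consecutive censuses. With three futures, a deviation logarithmic in their length can be unavoidable. With an unknown future and a variable house, quota and monotonicity cannot both be guaranteed from four states onward, whatever the rule remembers.

Three questions remain. First, the bounds for a general graph differ by a logarithmic factor, and we do not classify all graphs on which exact quota is always attainable. Second, the growing lower bounds use many states, so the price for a fixed $n$ is not determined. Third, as in \cite{golz2022lottery,varshney2026quota}, a state may receive no seats, and we have not treated a guaranteed minimum.

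\section*{AI usage disclosure}
The proofs and text of this note were produced by Claude, an AI system.

\end{document}
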